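# Near-Optimal Sensorless Adaptive Vibration Suppression in Passive Drives of Unknown Order at a Prescribed Attenuation Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study quantifies the performance lost when an elastic drive is controlled without a model and from the motor speed alone. The plants are passive linear systems of any finite order, with one torque input and the collocated speed as output. The controller is given only an attenuation level $\gamma$ and a bound $\beta$ on the input vector, that is, a lower bound on the motor inertia. (*i*) One explicit controller has $L_2$ gain at most $C\gamma\ln(2+\beta\gamma)$, from disturbances and sensor noise to the whole state and the torque, on every plant for which gain $\gamma$ is attainable with full information. For damped plants, the full-information law must also keep the dissipated energy below $\gamma$ times the disturbance energy. The constant $C$ is absolute, the loop is exponentially stable, and no excitation condition is needed. (*ii*) For $\beta=1$ and large $\gamma$, every controller has worst-case gain at least of order $\gamma$ on this class, and the best linear time-invariant one has gain of order $\gamma^2$. (*iii*) Neither the knowledge of $\gamma$ nor the condition on dissipation can be dropped.

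## I. Introduction

The torque of an electric drive reaches the load through shafts, couplings and belts, whose elasticity makes the load oscillate. A PI speed loop damps these oscillations only to an extent set by the inertia ratio [2]. Feedback from the shaft torque and the load speed does better [3], but it needs the mechanical parameters and additional sensors. Kalman filters have been used to replace both [4].

Glushchenko and Lastochkin [1] proved exponential stability of a scheme that estimates the states and the controller parameters jointly. Three issues remain after their work:

- **D1** The drive must have exactly two masses and no damping.
- **D2** The proof needs a finitely exciting regressor, noise-free measurements and a known generator of the load torque.
- **D3** The disturbance attenuation of the adaptive loop, learning included, is not compared with that of a full-information controller.

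The last issue is the central one. Proportional motor speed feedback already stabilizes every stabilizable passive drive, so the case for adaptation must rest on performance. One wants to know whether a model-free sensorless law can approach full-information performance, and whether a fixed linear law could do the same.

Passivity gives stabilization and output regulation with little or no model information, even in infinite dimension [5]–[7]. It also gives simple solutions of certain $H_\infty$ problems for networks [8]. These works do not compare a model-free loop with the best attainable attenuation of the internal vibration.

Adaptive control with finite gain goes back to [9]. Minimax designs certify a gain for finite model sets, with state feedback [10] or output feedback [11], and exact solutions are known for some structured or scalar problems [12], [13]. For general unknown linear plants, the cost of learning is exponential in the order even when the state is measured [14], [15]. Adaptive harmonic controllers reject sinusoids acting on unknown stable plants [16], [17], with asymptotic guarantees.

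The contributions of this study are as follows.

- **C1** An explicit controller, depending only on $\gamma$ and $\beta$, attains gain $C\gamma\ln(2+\beta\gamma)$ on all passive collocated plants for which level $\gamma$ is attainable in the sense of Assumption 2. The order, the resonance frequencies and the modal gains are unknown. This addresses **D1**–**D3**.
- **C2** Linear time-invariant control needs gain of order $\gamma^2$, already for a pair of the two-mass drives considered in [1]. Adaptation thus lowers the exponent of $\gamma$ from 2 to its least possible value, 1.
- **C3** A polynomial loss is unavoidable for every deterministic causal controller if $\gamma$ is not given, or if the dissipation bound in Assumption 2 is omitted.

To the best of our knowledge, **C1** is the first adaptive output-feedback gain bound within a logarithmic factor of a full-information level for plants of unknown order.

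Several tools are borrowed. Treating frequencies separately is standard in harmonic control [16], [17], and probing with geometrically growing inputs is used in [14], [15]. Resolvent forms of the Hautus test come from the control of conservative systems [18], [19]. The time cutoff in Appendix C follows [18], [20], and (A2) contains the Harnack and Schwarz–Pick inequalities for positive real functions. The new step is to calibrate all frequencies in parallel against the *resistive part* of the plant, which is shown to determine the gain that each lightly damped mode requires.

Section II states the problem, Section III gives the controller and its guarantee, and Section IV gives the lower bounds. Section V concludes, and the Appendix contains the proofs.

**Notation and Definitions.** The Euclidean norm is $\|\cdot\|$, the $L_2$ norm is $\|\cdot\|_2$, and $^*$ is the conjugate transpose. We write $\langle\omega\rangle=1+|\omega|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

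**Definition 1.** *A controller is a deterministic causal map from $y$ to $u$. It has gain $\Gamma$ on plant (1) if, for $x(0)=0$, $v=0$ and every $w\in L_2$, the loop has a solution, and all solutions satisfy $\|x\|_2^2+\|u\|_2^2\le\Gamma^2\|w\|_2^2$.*

## II. Problem Statement

Consider
$$\dot x=Ax+bu+w,\qquad y=b^{\rm T}x+v,\qquad x\in\mathbb R^n. \tag{1}$$
Here $u$ is the motor torque, $y$ the measured motor speed, $w$ a disturbance acting on all states, and $v$ the sensor noise. The order $n$ and the pair $(A,b)$ are unknown.

**Assumption 1.** *$D:=-\frac12(A+A^{\rm T})\ge0$ and $\|b\|\le\beta$.*

Any network of inertias, springs and viscous dampers has this form in coordinates where $\frac12\|x\|^2$ is the stored energy. Then $x^{\rm T}Dx$ is the dissipated power and $\|b\|^{-2}$ is the motor inertia. For the model of [1], the motor speed, load speed and shaft torque are multiplied by $\sqrt{\theta_1},\sqrt{\theta_2},\sqrt{\theta_3}$, where $\theta_i$ are the corresponding time constants. In that case $D=0$.

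As in [1], a full-information law is assumed to exist. Here it may also know the future of the disturbance.

**Assumption 2.** *For every $w\in L_2$ there is $u\in L_2$ such that the solution with $x(0)=0$ satisfies*
$$\|x\|_2^2+\|u\|_2^2\le\gamma^2\|w\|_2^2, \tag{2a}$$
$$\int_0^\infty x^{\rm T}Dx\,dt\le\gamma\|w\|_2^2. \tag{2b}$$

Condition (2b) is void for undamped drives. It follows from (2a) if $\|D\|\le1/\gamma$. By the energy balance, it also follows from (2a) whenever the full-information law supplies no net energy.

Let $\mathcal P(\gamma,\beta)$ be the set of plants, of all orders, that satisfy both assumptions.

**Goal.** Given only $\gamma$ and $\beta$, find one controller that exponentially stabilizes every plant in $\mathcal P(\gamma,\beta)$ and meets (2a) and (2b) at a level close to $\gamma$, in the presence of sensor noise.

## III. Main Result

Assumption 2 is used only through its frequency form.

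**Lemma 1.** *For a plant in $\mathcal P(\gamma,\beta)$, every $\omega\in\mathbb R$ and every $\hat w\in\mathbb C^n$, there are $\hat x,\hat u$ with*
$$(i\omega-A)\hat x=b\hat u+\hat w,\quad \|\hat x\|^2+|\hat u|^2\le\gamma^2\|\hat w\|^2,\quad \hat x^*D\hat x\le\gamma\|\hat w\|^2. \tag{3}$$
*Consequently, for all $f\in\mathbb C^n$,*
$$\|f\|\le\gamma\big(\|(i\omega-A)^*f\|+|b^{\rm T}f|\big). \tag{4}$$

*The proof is in Appendix A.*

Let $K$ be a large integer. It is an absolute constant, fixed in Step 4 of Appendix D. Until that step, $c$ and $C$ do not depend on $K$. Put
$$\alpha=K^{-1/4},\quad\delta=K^{-1/2},\quad\eta=\frac1{2000K},\quad h=\frac\gamma\eta,\quad B=h\beta,\quad N=\lceil\log_2(1+B^2)\rceil .$$

Measure time in units of $h$, and multiply $A,b,w,v,y$ by $h$. The rescaled plant has the form (1) and belongs to $\mathcal P(\eta,B)$. The controller and Lemmas 2 and 3 are stated in these units. A unit time interval is called a *frame*.

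### A. Observation of the Vibration

Let $\nu_m=2\pi m$ and $\phi(t)=\sin^2\pi t$ on $[0,1]$. The *channels* are the integers $m$ with $m=0$ or $|m|\ge K$. They are divided into $K$ *groups* according to $|m|\bmod K$. Distinct channels in one group differ by at least $K$.

In the local time of a frame, define the *reading* of $y$ and two types of torque *pulse*:
$$Y_m=\int_0^1e^{-t}\phi(t)e^{-i\nu_mt}y(t)\,dt,\qquad u^\pm_U(t)=e^{\pm t}\phi(t)\sum_mU_me^{i\nu_mt}. \tag{5}$$

The following quantities are unknown to the controller and serve only in the analysis:
$$R(\omega)=(1+i\omega-A)^{-1},\quad G(\omega)=b^{\rm T}R(\omega)b,\quad g(\omega)=\operatorname{Re}G(\omega),$$
$$g_m=\frac1{2\pi}\int g(\omega)|\hat\phi(\omega-\nu_m)|^2d\omega,\qquad\rho_m=1+g_m,$$
where $\hat\phi$ is the Fourier transform of $\phi$. Define
$$\|U\|_+^2=\sum_m\rho_m|U_m|^2,\quad\|Y\|_-^2=\sum_m\frac{|Y_m|^2}{\rho_m},\quad\|x\|_D^2=\|x\|^2+x^*Dx.$$

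**Lemma 2.** *On one frame, let $x_U$ be the zero-state response to $u_U^\pm$, and let $x_f$ solve $\dot x_f=Ax_f+w$. Then:*

1. *$0\le g_m\le B^2$ and $c\langle\omega-\nu_m\rangle^{-2}\rho_m\le1+g(\omega)\le C\langle\omega-\nu_m\rangle^2\rho_m$.*
2. *$\|x_U(1)\|^2+\int_0^1(\|x_U\|_D^2+|u_U^\pm|^2)\,dt\le C\|U\|_+^2$.*
3. *$\big|\int_0^1\overline{u_U^\pm}\,b^{\rm T}x_f\,dt\big|\le C\|U\|_+(\|x_f(0)\|+\|w\|_2)$. The reading $Y$ of $b^{\rm T}x_f+v$ satisfies $\|Y\|_-\le C(\|x_f(0)\|+\|w\|_2+\|v\|_2)$.*
4. *For the pulse $u_U^+$, the reading of $b^{\rm T}x_U$ is $HU$, where $\operatorname{Re}H_{mm}=g_m$ and*
$$|H_{mm'}|\le C\sqrt{\rho_m\rho_{m'}}\,|m-m'|^{-2}\quad\text{for }|m-m'|\ge3.$$

*The proof is in Appendix B.* The reactive part $\operatorname{Im}G$ can be far larger than $g$, yet it appears in none of these bounds.

Call an eigenvalue $\lambda_j=-\sigma_j+i\omega_j$ of $A$ *slow* if $\sigma_j\le1$.

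**Lemma 3.** *The slow eigenvalues are simple, and $|\omega_j-\omega_k|\ge20K$ for $j\ne k$. The nearest integers $m_j$ to $\omega_j/2\pi$ are distinct channels. Write*
$$x=\sum_jz_j(x)e_j+Qx,$$
*where $e_j$ are unit slow eigenvectors and $Q$ is the spectral projection for the other eigenvalues. Then:*

1. *$\|z(x)\|+\|Qx\|\le C\|x\|$ and $\|x-Qx\|\le C\|z(x)\|$.*
2. *$\|e^{At}Qx\|\le(35/t)\|Qx\|$ for $t>0$.*
3. *$|z_j(b)|^2+|b^{\rm T}e_j|^2\le Cg(\omega_j)$ and $|b^{\rm T}e_j|^2\ge(1+g(\omega_j))/20$.*

*The proof is in Appendix C.* Each slow mode is therefore visible in its own channel, and the appropriate feedback gain there is about $1/\rho_{m_j}$.

### B. Controller Parameters Adjustment

A *block* consists of $K$ idle frames, two listening frames and one pulse frame. The torque is zero outside the pulse frame. From the readings $Y',Y''$ of the listening frames, the controller predicts the next free reading:
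$$\hat Y_m=\frac{(Y''_m)^2\,\overline{Y'_m}}{\max\{|Y'_m|^2,|Y''_m|^2\}}, \tag{6}$$
with $\hat Y_m=0$ if both readings vanish. This map is continuous and $|\hat Y_m|\le|Y''_m|$, so it has no singularity.

The controller repeats the following *cycle*.

1. **Measure.** Run one block with zero pulse. Set $a_m=|Y'_m|$ and $\kappa_m=2^{-N}$, and declare all channels active.
2. **Calibrate.** Run $N+1$ rounds, each with one block per group. In that block apply the *probe* $u_U^+$, where $U_m=\delta\kappa_ma_m$ for the active channels of the group and $U_m=0$ otherwise. Let $Y$ be the reading of the pulse frame. Deactivate a probed channel if
$$\operatorname{Re}(Y_m-\hat Y_m)\ge\delta a_m\quad\text{or}\quad\kappa_m=1. \tag{7}$$
Otherwise double its $\kappa_m$.
3. **Damp.** Run one block with the pulse $u_U^-$, where
$$U_m=-\alpha\kappa_ms_m\frac{\hat Y_m}{|\hat Y_m|},\qquad s_m=\min\{a_m,|\hat Y_m|\}, \tag{8}$$
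and $U_m=0$ if $\hat Y_m=0$.

Since $U_{-m}=\overline{U_m}$, the torque is real. Each pulse is square integrable and depends only on earlier frames, so the loop is well posed. A cycle has $T=(K+3)(K(N+1)+2)$ frames and lasts $\tau=hT$ in the original time.

**Theorem 1.** *There are absolute constants $K$, $C$ and $q\in(0,1)$ with the following property. Let $\gamma,\beta>0$ and*
$$\Gamma=C\gamma\ln(2+\beta\gamma).$$
*Then $\tau\le\Gamma$, and for every plant in $\mathcal P(\gamma,\beta)$ the controller (5)–(8) ensures, in the original units:*

1. *For all $x(0)$, all locally square integrable $w,v$, and all $t\ge0$,*
$$\int_0^t\big(\|x\|^2+u^2+\Gamma x^{\rm T}Dx\big)\le C\Gamma\|x(0)\|^2+\Gamma^2\int_0^t\big(\|w\|^2+v^2\big). \tag{9}$$
2. *If $w=0$ and $v=0$, then $\|x(k\tau)\|\le q^k\|x(0)\|$ for $k=0,1,\dots$, and $\|x(t)\|\le C(1+\beta\gamma)q^{t/\tau}\|x(0)\|$.*

*The proof is in Appendix D.*

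**Remark 1.** The controller estimates only the phasors $\hat Y_m$ and the gains $\kappa_m$. Unlike [1], it does not reconstruct physical states or parameters. Its probes are proportional to the measured vibration and vanish with it.

**Remark 2.** The proof needs only a symmetric set of channels that contains all $m_j$. If an upper bound on the resonance frequencies is known, finitely many channels suffice.

### C. Set Points, Perturbations and Parameter Changes

*Set points.* Let a constant reference $r$ and an unknown constant load admit an equilibrium $(\bar x,\bar u)$ with $b^{\rm T}\bar x=r$. Add the integrator $\dot\chi=y-r$ and put $u=-\chi+u'$. The state $(x-\bar x,\chi+\bar u)$ then obeys (1) with
$$A_I=\begin{bmatrix}A&-b\\b^{\rm T}&0\end{bmatrix},\qquad b_I=\begin{bmatrix}b\\0\end{bmatrix},$$
input $u'$, output $y-r$ and disturbance $(w,v)$. Theorem 1 applies whenever this plant lies in $\mathcal P(\gamma,\beta)$. For the two-mass model it is controllable, so by pole placement every compact set of positive parameters lies in one such class.

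*Perturbations.* Let $w=w_0+w_\Delta$ and $v=v_0+v_\Delta$, where
$$\int_0^t(\|w_\Delta\|^2+v_\Delta^2)\le\frac1{4\Gamma^2}\int_0^t(\|x\|^2+u^2).$$
Substitution into (9) gives
$$\int_0^t(\|x\|^2+u^2)\le2C\Gamma\|x(0)\|^2+4\Gamma^2\int_0^t(\|w_0\|^2+v_0^2).$$
The perturbation may be nonlinear, dynamic or time-varying.

*Parameter changes.* The controller keeps no data from one cycle to the next. If the plant jumps to another member of the class, Theorem 1 holds again from the next cycle, with no detection rule.

## IV. Analytical Examples and Lower Bounds

Let $0<\epsilon\le1$. The additive disturbance $w$ is omitted from the equations below. Let $P_0$ be the rigid drive $\dot y=u$. Let $P_1,P_2$ be the two-mass drives of [1] with $\theta_1=1$ and $\theta_1=2$, respectively, and with $\theta_2=\epsilon^2$, $\theta_3=\epsilon^{-2}$. With $x_1=\sqrt{\theta_1}\,y$, they read
$$\theta_1\dot y=u-\epsilon x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=\epsilon y-x_2. \tag{10}$$
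Define also two damped plants with output $y=x_1$:
$$P_3:\quad\dot x_1=-x_1+\sqrt\epsilon\,x_3+u,\quad\dot x_2=-\epsilon x_2+\sqrt\epsilon\,x_1,\quad\dot x_3=-\epsilon x_3,$$
$$P_4:\quad\dot x_1=-x_1+\epsilon x_4+u,\quad\dot x_4=-\epsilon x_1.$$

**Theorem 2.** *There is an absolute $C_0\ge1$ such that, for $\gamma=C_0/\epsilon$, the plants $P_0,P_1,P_2$ lie in $\mathcal P(\gamma,1)$, and $P_3,P_4$ meet all conditions of this class except possibly (2b). Moreover:*

1. *A finite-dimensional linear time-invariant controller that internally stabilizes $P_1$ and $P_2$ with gain $\Gamma$ has $\Gamma\ge\epsilon^{-2}/2$. The law $u=-y$ has gain $9\gamma^2$ on all of $\mathcal P(\gamma,1)$.*
2. *If any controller has gains $\Gamma_0$ on $P_0$ and $\Gamma_1$ on $P_1$, then $\Gamma_0\Gamma_1\ge\epsilon^{-2}$.*
3. *If any controller has gain $\Gamma$ on both $P_3$ and $P_4$, then $\Gamma\ge\epsilon^{-3/2}/2$.*

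*The proof is in Appendix E.* For $\gamma\ge C_0$, the two theorems give the following picture.

| Controllers | Least worst-case gain on $\mathcal P(\gamma,1)$ |
|---|---|
| Linear time-invariant | between $c\gamma^2$ and $9\gamma^2$ |
| All causal | between $c\gamma$ and $C\gamma\ln(2+\gamma)$ |

Item 2 also shows why $\gamma$ must be given. A controller chosen independently of $\gamma$ has a fixed gain on $P_0$, so its gain on $P_1$ is at least of order $\gamma^2$. Item 3 shows that Theorem 1 is false without (2b).

## V. Conclusion

For passive single-motor drives, a prescribed level that is attainable with full information in the sense of (2) can be met up to a logarithmic factor without a model, load-side sensors or an excitation condition. Linear time-invariant control loses a factor of order $\gamma$.

The constants in the proof are large, and the controller has not been tuned or tested numerically. Nothing is claimed outside $\mathcal P(\gamma,\beta)$ beyond the perturbations of Section III-C. It remains open whether the logarithm is necessary and whether the result extends to several motors.

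## Appendix A. Proof of Lemma 1

Take $w=\hat we^{i\omega t}$ on $[0,L]$ and zero afterwards. Apply Assumption 2 to its real and imaginary parts. Let $\hat x_L,\hat u_L$ be the averages of $e^{-i\omega t}x$ and $e^{-i\omega t}u$ over $[0,L]$. By Jensen's inequality they satisfy both inequalities in (3). Integration by parts gives
$$(i\omega-A)\hat x_L=b\hat u_L+\hat w-e^{-i\omega L}x(L)/L.$$
Since $\|x(L)\|^2\le2\|x\|_2\|\dot x\|_2=O(L)$, any limit point as $L\to\infty$ satisfies (3).

For (4), take $\hat w=f$ and multiply the equation in (3) by $f^*$. ∎

## Appendix B. Proof of Lemma 2

**Step 1.** The identity $\operatorname{Re}f^*(1+i\omega-A)f=\|f\|_D^2$ implies
$$\|R(\omega)f\|_D\le\|f\|,\qquad\|R(\omega)b\|_D^2=\|R(\omega)^*b\|_D^2=g(\omega)\le B^2. \tag{A1}$$
Together with $R(\omega)-R(\omega')=i(\omega'-\omega)R(\omega)R(\omega')$, this gives
$$g(\omega)\le\langle\omega-\omega'\rangle^2g(\omega'),\qquad|G(\omega)-G(\omega')|\le|\omega-\omega'|\sqrt{g(\omega)g(\omega')}. \tag{A2}$$
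Both $\phi$ and $\phi'$ vanish at $0$ and $1$. Three integrations by parts yield
$$\Big|\int_0^1e^{(a+i\omega)t}\phi(t)\,dt\Big|\le C\langle\omega\rangle^{-3}\qquad(|a|\le2). \tag{A3}$$
By (A2) and (A3), $cg(\nu_m)\le g_m\le Cg(\nu_m)$. Also $g_m\le B^2\|\phi\|_2^2\le B^2$. Item 1 follows.

**Step 2.** Write $u=u_U^\pm$, and let $\tilde u$ be the Fourier transform of $e^{-t}u$. Differentiating $e^{-2t}\|x_U\|^2$ and using Parseval's identity gives
$$\tfrac12e^{-2}\|x_U(1)\|^2+\int_0^1e^{-2t}\|x_U\|_D^2=\operatorname{Re}\int_0^1e^{-2t}\bar u\,b^{\rm T}x_U=\frac1{2\pi}\int g|\tilde u|^2d\omega.$$
By item 1 and (A3),
$$\sqrt{g(\omega)}\,|\tilde u(\omega)|\le C\sum_m\sqrt{\rho_m}|U_m|\langle\omega-\nu_m\rangle^{-2}.$$
By Cauchy–Schwarz, the right side has $L_2$ norm at most $C\|U\|_+$. Also $\|u\|_2\le e\|U\|_+$, since $\rho_m\ge1$. This proves item 2.

**Step 3.** The energy balance gives
$$\sup_t\|x_f\|^2+\int_0^1x_f^*Dx_f\le C(\|x_f(0)\|+\|w\|_2)^2.$$
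Differentiating $x_U^*x_f$ gives
$$\int_0^1\bar u\,b^{\rm T}x_f=x_U(1)^*x_f(1)+2\int_0^1x_U^*Dx_f-\int_0^1x_U^*w.$$
With item 2, this proves the first bound in item 3. The second follows by duality, because $\int_0^1\overline{u_U^-}\,y=\sum_m\bar U_mY_m$.

**Step 4.** By Parseval's identity,
$$H_{mm'}=\frac1{2\pi}\int G(\omega)\hat\phi(\omega-\nu_{m'})\overline{\hat\phi(\omega-\nu_m)}\,d\omega,$$
so $\operatorname{Re}H_{mm}=g_m$. The function $\phi^2$ contains only the harmonics $0,\pm1,\pm2$. For $|m-m'|\ge3$, the integral is therefore unchanged when the constant $G(\nu_m)$ is subtracted from $G$. By (A2) and item 1,
$$|G(\omega)-G(\nu_m)|\le C\langle\omega-\nu_m\rangle\langle\omega-\nu_{m'}\rangle\sqrt{\rho_m\rho_{m'}}.$$
Item 4 follows from (A3) and
$$\int\langle\omega-\nu_m\rangle^{-2}\langle\omega-\nu_{m'}\rangle^{-2}d\omega\le C|m-m'|^{-2}.\qquad∎$$

## Appendix C. Proof of Lemma 3

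**Step 1 (separation).** Fix $\omega$ and put $W=(I+\eta(i\omega-A))^{-1}$. Inequality (4), applied to $f\perp b$, shows that $i\omega-A$ has at most one singular value below $1/\eta$. Dissipativity gives
$$\|W^{-1}x\|^2\ge\|x\|^2+\eta^2\|(i\omega-A)x\|^2.$$
Thus $\|W\|\le1$, and every singular value of $W$ except the largest is at most $1/\sqrt2$. For some unit vector $\xi$, it follows that
$$\|Wx\|^2\le\tfrac12\big(\|x\|^2+|\xi^*x|^2\big)\quad\text{for all }x. \tag{A4}$$

Let $\lambda$ be an eigenvalue in the disc $|\lambda-i\omega|\le40K=1/(50\eta)$. The corresponding eigenvalue of $W$ has modulus at least $50/51$. Every unit right or left eigenvector $x$ for $\lambda$ then satisfies $\|Wx\|\ge|x^*Wx|\ge50/51$. By (A4), $|\xi^*x|^2\ge0.92$.

Any two such vectors have an inner product of modulus at least $0.84$. Two distinct eigenvalues in the disc, or a multiple one, would give a left and a right eigenvector that are orthogonal. Hence the disc contains at most one eigenvalue, counted with multiplicity. This proves simplicity and separation. It also shows that unit left eigenvectors $f_j$ satisfy $|f_j^*e_j|\ge0.84$.

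If $\omega_j\ne0$, then $\bar\lambda_j$ is another slow eigenvalue. Hence $|\omega_j|\ge10K$ and $|m_j|\ge K$. So the $m_j$ are channels, and they are distinct by separation.

**Step 2 (modal coordinates).** We have $z_j(x)=f_j^*x/f_j^*e_j$ and
$$f_j^*\int_0^1e^{-i\nu_{m_j}t}e^{At}x\,dt=f_j^*x\int_0^1e^{(\lambda_j-i\nu_{m_j})t}dt.$$
The last integral is bounded away from zero, since $0\le\sigma_j\le1$ and $|\omega_j-\nu_{m_j}|\le\pi$. Bessel's inequality and $\|e^{At}\|\le1$ give $\sum_j|f_j^*x|^2\le C\|x\|^2$.

The same argument for $A^{\rm T}$ gives $\sum_j|e_j^*x|^2\le C\|x\|^2$. By duality, $\|\sum_jz_je_j\|\le C\|z\|$. This proves item 1.

**Step 3 (fast part).** We claim that
$$\|x\|\le11\|(i\omega-A)x\|\quad\text{for all }\omega\in\mathbb R,\ x\in\operatorname{ran}Q. \tag{A5}$$
Otherwise some unit $x\in\operatorname{ran}Q$ has $\|Wx-x\|\le\eta':=\eta/11$. By (A4), $|\xi^*x|^2\ge1-4\eta'$. Every unit $x'\perp x$ then has $\|Wx'\|^2\le\frac12+2\eta'\le(3/4)^2$.

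Split the invariant subspace $\operatorname{ran}Q$ into the span of $x$ and its orthogonal complement. The blocks of $W$ satisfy
$$|W_{11}-1|\le\eta',\quad\|W_{21}\|\le\eta',\quad\|W_{12}\|\le1,\quad\|W_{22}\|\le3/4.$$
On the disc $|\zeta-1|\le9\eta'$ we have $\|(\zeta-W_{22})^{-1}\|\le8$. So the map
$$\zeta\mapsto W_{11}+W_{12}(\zeta-W_{22})^{-1}W_{21}$$
sends this disc into itself. By Brouwer's theorem it has a fixed point $\zeta$, which is an eigenvalue of $W$ on $\operatorname{ran}Q$. The corresponding eigenvalue of $A$ satisfies $|\lambda-i\omega|=|1-\zeta|/(\eta|\zeta|)<1$. It is therefore slow, a contradiction.

Now let $x(t)=e^{At}Qx_0$, and put $\tilde x(t)=\sin(\pi t/L)x(t)$ on $[0,L]$, extended by zero. Parseval's identity and (A5) give $\|\tilde x\|_2\le11\|\dot{\tilde x}-A\tilde x\|_2$. Since $\|x(t)\|$ is nonincreasing, $\|x(L)\|\le(11\pi/L)\|x(0)\|$. This proves item 2.

**Step 4 (modal gains).** The upper bounds in item 3 follow from (A1) and
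$$b^{\rm T}R(\omega_j)e_j=\frac{b^{\rm T}e_j}{1+\sigma_j},\qquad f_j^*R(\omega_j)b=\frac{f_j^*b}{1+\sigma_j}.$$

For the lower bound, apply (3) at level $\eta$ with $\omega=\omega_j$ and $\hat w=e_j$. We have $(i\omega_j-A)^*e_j=2De_j-\sigma_je_j$ and $e_j^*De_j=\sigma_j$. Hence
$$|e_j^*b\,\hat u+1|=|2e_j^*D\hat x-\sigma_je_j^*\hat x|\le2\sqrt\eta+\eta\le\tfrac12,$$
so $|b^{\rm T}e_j||\hat u|\ge\frac12$.

On the other hand, $R(\omega_j)b\hat u=\hat x-R(\omega_j)(\hat x+e_j)$. By (A1),
$$\sqrt{g(\omega_j)}\,|\hat u|\le\sqrt{\eta^2+\eta}+1+\eta\le2.$$
Since $|\hat u|\le1$, we get $(1+g(\omega_j))|\hat u|^2\le5$. This proves item 3. ∎

## Appendix D. Proof of Theorem 1

Consider one cycle $[0,T]$ in the rescaled units. Let $t_p$ be the start of the first listening frame of block $p=0,1,\dots$. Let $U^p$ be its probe coefficients, set to zero in the first and last blocks. From now on, $\kappa_m$ denotes the final gain of channel $m$. Put
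$$E=\|x(0)\|,\quad d=\sqrt T\|w\|_{L_2(0,T)}+\|v\|_{L_2(0,T)},$$
$$V_m=\kappa_ma_m,\quad S=\|V\|_+,\quad\varrho=\frac{E+\delta S}K+d.$$
The number $S$ is finite, because $a\in\ell^2$ and $\rho_m\le1+B^2$. Since the gains are doubled,
$$\sum_p|U_m^p|\le2\delta V_m,\qquad\sum_p\|U^p\|_+^2\le4\delta^2S^2. \tag{A6}$$

By separation, the matrix $\langle\omega_j-\nu_m\rangle^{-2}$ has row and column sums at most $C$. Its part with $|\omega_j-\nu_m|\ge10K$ has row and column sums at most $C/K$. By Schur's test, these numbers also bound the operator norms on $\ell^2$.

**Step 1 (motion before the damping pulse).** Define, with $C$ large enough,
$$\Delta_j=\int_0^T|z_j(w)|\,dt+C\delta\sum_m\langle\omega_j-\nu_m\rangle^{-2}\sqrt{\rho_m}\,V_m.$$
By Lemma 2(1), Lemma 3(3), (A3) and (A6), this bounds the total contribution of $w$ and the probes to $z_j$. Thus, for integers $0\le t'\le t\le T-1$,
$$|z_j(x(t))|\le e^{-\sigma_j(t-t')}|z_j(x(t'))|+\Delta_j,\qquad\|\Delta\|\le C(d+\delta S). \tag{A7}$$
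Put $Z_j=|z_j(x(0))|+\Delta_j$, so that $\|Z\|\le C(E+d+\delta S)$.

Let $r_p=\|Qx(t_p)\|$. By Lemma 3(2) and Lemma 2(2), $r_0\le C(E/K+d)$ and
$$r_{p+1}\le\frac{35}K\big(r_p+C\|U^p\|_+\big)+C\int_{t_p}^{t_{p+1}}\|w\|\,dt.$$
For $K\ge70$, this and (A6) imply
$$\Big(\sum_pr_p^2\Big)^{1/2}\le C\varrho. \tag{A8}$$

At integer times, the slow part of the response to the probes is at most $C\delta S$. So is the fast part, since each probe contributes at most $C\delta S$ and every later idle interval halves that contribution. Hence
$$\|x(t)\|\le E+d+C\delta S,\qquad t=0,\dots,T-1. \tag{A9}$$

**Step 2 (prediction errors).** The predictor (6) satisfies
$$|\hat Y_m-\Lambda Y''_m|\le|Y''_m-\Lambda Y'_m|\quad\text{for every }|\Lambda|\le1. \tag{A10}$$
If $|Y''_m|\le|Y'_m|\ne0$, the left side is the right side multiplied by $|Y''_m/Y'_m|$. If $|Y''_m|>|Y'_m|$, the left side equals $|Y'_m-\bar\Lambda Y''_m|$. The square of the right side exceeds its square by $(1-|\Lambda|^2)(|Y''_m|^2-|Y'_m|^2)$.

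The reading of the free motion of $e_j$ is
$$\mu_{mj}=b^{\rm T}e_j\int_0^1e^{-t}\phi(t)e^{(\lambda_j-i\nu_m)t}dt.$$
By Lemma 2(1), Lemma 3(3) and (A3),
$$|\mu_{mj}|\le C\sqrt{\rho_m}\langle\omega_j-\nu_m\rangle^{-2},\qquad|\mu_{m_jj}|\ge c\sqrt{\rho_{m_j}}. \tag{A11}$$
For the lower bound, note that when $|\omega_j-\nu_m|\le\pi$ the integral has modulus at least $e^{-2}\int_0^1\phi(t)\cos\pi(t-\frac12)\,dt>0$.

For each channel $m$, at most one slow mode has $|\omega_j-\nu_m|<10K$. For that mode put $\Lambda_m=e^{\lambda_j}$ and $\zeta_m^p=\mu_{mj}z_j(x(t_p))$. Set both to zero if there is none.

Consider the reading on the frame starting at $t_p+l$, $l=0,1,2$, with the response to the pulse of block $p$ removed. It equals $\Lambda_m^l\zeta_m^p$ plus two errors.

- The other slow modes contribute at most $\sum_{j:|\omega_j-\nu_m|\ge10K}|\mu_{mj}|Z_j$. This majorant does not depend on $p$ or $l$, and its $\|\cdot\|_-$ norm is at most $C\|Z\|/K\le C\varrho$.
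- The fast part of $x(t_p)$, together with $w,v$ on $[t_p,t_p+3]$, contributes a sequence of norm at most $C(r_p+\|(w,v)\|_{L_2(t_p,t_p+3)})$, by Lemma 2(3). Majorize these errors in each channel by their root sum of squares over $p$ and $l$. By (A8), the majorant has norm at most $C\varrho$.

Let $x^-=x(T-1)$, and let $F$ be the reading of $b^{\rm T}e^{At}x^-$. It has the same decomposition, with $l=2$ in the last block. Include its errors in the majorants.

During a probe, the other channels of the group add at most $\delta\sum_{|m'-m|\ge K}|H_{mm'}|V_{m'}$ to channel $m$. By Lemma 2(4) and Schur's test, this third majorant has norm at most $C\delta S/K$.

Let $\mathcal E_m$ be four times the sum of the three majorants. Then $\|\mathcal E\|_-\le C\varrho$. By (A10), every probe of channel $m$ satisfies
$$|\operatorname{Re}(Y_m-\hat Y_m)-g_mU_m|\le\mathcal E_m. \tag{A12}$$
Likewise, with $p$ and $\hat Y$ referring to the last block,
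$$a_m\ge|\zeta_m^0|-\mathcal E_m,\quad|\hat Y_m|\ge|\Lambda_m^2\zeta_m^p|-\mathcal E_m,\quad|\hat Y_m-F_m|\le\mathcal E_m. \tag{A13}$$

**Step 3 (calibration).** If $\kappa_m=2^{-N}$, then $g_mV_m\le a_m$. Otherwise test (7) failed at gain $\kappa_m/2$, and (A12) gives $g_m\delta V_m/2\le\delta a_m+\mathcal E_m$. In both cases,
$$\rho_mV_m\le3a_m+2\mathcal E_m/\delta.$$
Lemma 2(3) gives $\|a\|_-\le C(E+d)$. Since $1/(K\delta)\le1$, we obtain $S\le C(E+d/\delta)+CS/K$. For large $K$ the last term is absorbed, and
$$S\le C(E+d/\delta),\qquad\|\mathcal E\|_-+\varrho\le C(E/K+d). \tag{A14}$$

The gains are also large enough in channels with small errors. If $\mathcal E_m<\delta a_m/2$, then (7) and (A12) give $\kappa_m=1$ or $\kappa_mg_m\ge\frac12$. Either way, $\kappa_m\rho_m\ge\frac12$. In the remaining channels, $s_m\le a_m\le2\mathcal E_m/\delta$. Therefore
$$\sum_m\kappa_ms_m^2\ge\tfrac12\|s\|_-^2-2\delta^{-2}\|\mathcal E\|_-^2. \tag{A15}$$

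**Step 4 (contraction).** Suppose first that $d\le E/K$. By (A7), (A8), (A9) and (A14),
$$S\le CE,\quad\|\mathcal E\|_-+\|Qx^-\|\le CE/K,\quad\|\Delta\|\le C\delta E,\quad\|x^-\|\le(1+C\delta)E.$$
Apply (A7) with $t=T-1$, first for $t'=t_0$ and then for $t'=T-3$. With (A13), this gives
$$s_{m_j}\ge|\mu_{m_jj}|\big(|z_j(x^-)|-\Delta_j\big)-\mathcal E_{m_j}.$$
The $m_j$ are distinct, so (A11) and Lemma 3(1) imply $\|x^-\|\le C\|s\|_-+C\delta E$. Inserting this into (A15) yields
$$\sum_m\kappa_ms_m^2\ge c\|x^-\|^2-CE^2/K. \tag{A16}$$

Let $x^+$ be the state reached from $x^-$ by the pulse (8), with $w=0$ in the last frame. This pulse has $\|U\|_+\le\alpha S$. Its work against its own response is
$$\tfrac12\|x_U(1)\|^2+\int_0^1x_U^{\rm T}Dx_U\le C\alpha^2S^2.$$
By (A13), its work against the free motion is
$$\operatorname{Re}\sum_m\bar U_mF_m\le-\alpha\sum_m\kappa_ms_m^2+\alpha S\|\mathcal E\|_-.$$
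Use the energy balance, (A16), and $\delta=\alpha^2$, $1/K=\alpha^4$:
$$\|x^+\|^2\le(1-c\alpha)\|x^-\|^2+C\alpha^2E^2\le(1-c\alpha+C\alpha^2)E^2.$$
Also $\|x(T)\|\le\|x^+\|+\alpha^4E$. Fix $K$ so large that all earlier requirements hold and these bounds give $\|x(T)\|\le qE$ for some $q\in(0,1)$. From here on, $C$ may depend on this absolute $K$.

If instead $d>E/K$, then (A9), (A14) and Lemma 2(2) give $\|x(T)\|\le Cd$. In both cases,
$$\|x(T)\|\le q\|x(0)\|+Cd. \tag{A17}$$

**Step 5 (cost of one cycle).** Now $S\le C(E+d)$. By (A6), (A9) and Lemma 2(2),
$$\int_0^T\|x\|^2\le CT(E+d)^2,\qquad\int_0^Tu^2\le C(E+d)^2. \tag{A18}$$

The dissipated energy is at most $\frac12E^2+\int_0^Tw^{\rm T}x+\int_0^Tu\,b^{\rm T}x$. The second term is at most $Cd(E+d)$ by (A18). The work of the damping pulse is at most $C(E+d)^2$ by Lemma 2(2) and 2(3). The work of the probes has three parts.

- Against their own responses, it is at most $C\sum_p\|U^p\|_+^2$.
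- Against the free motions of the slow parts of $x(t_p)$, it is at most $C\sum_jZ_j\Delta_j$ in total, by Lemma 3(3), (A3) and (A6).
- Against the remaining motion, it is at most $C\sum_p\|U^p\|_+(r_p+\|w\|_{L_2(t_p,t_p+3)})$, by Lemma 2(3).

By (A6)–(A8), each part is at most $C(E+d)^2$. Hence
$$\int_0^Tx^{\rm T}Dx\le C(E+d)^2. \tag{A19}$$

**Step 6 (summation).** By causality, set $w$ and $v$ to zero after the time $t$ in (9). Let $E_k,d_k$ refer to cycle $k$. From (A17), $\sum_kE_k^2\le C(E_0^2+\sum_kd_k^2)$. Sum (A18) and (A19) over the cycles and return to the original units. For an absolute $C_1\ge1$,
$$\int(\|x\|^2+u^2)\le C_1\tau X,\qquad\int x^{\rm T}Dx\le C_1X,$$
where $X=\|x(0)\|^2+\tau(\|w\|_2^2+\|v\|_2^2)$.

These bounds imply (9) for any $\Gamma\ge2C_1\tau$. Since $\tau\le C\gamma\ln(2+\beta\gamma)$, item 1 follows.

If $w=0$ and $v=0$, then (A17) gives the decay at the ends of cycles. Within a cycle, (A9) and (A18) give $\|x(t)\|\le C(1+B)E$. This proves item 2. ∎

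## Appendix E. Proof of Theorem 2

**Step 1 (attainable levels).** Assumption 1 is checked directly for all five plants. For $P_0$, use $u=-y$.

For (10), put $\xi=y+x_3$ and $u=\epsilon x_3-\theta_1(\xi+\epsilon y-x_2)$. Then
$$\dot\xi=-\xi+w_1/\sqrt{\theta_1}+w_3,\quad\dot x_2=x_3+w_2,\quad\dot x_3=-x_2-\epsilon x_3+\epsilon\xi+w_3.$$
This is a unit lag followed by an oscillator with polynomial $s^2+\epsilon s+1$. Its gain is at most $C/\epsilon$.

For $P_3$, the choice $u=0$ leaves a cascade of three lags with gain at most $C/\epsilon$. For $P_4$, the choice $u=(1-\epsilon)x_4$ gives the polynomial $s^2+s+\epsilon$ and gain at most $C/\epsilon$.

**Step 2 (linear controllers).** Let $u=-k(s)y$, and drive (10) by $w=(0,e^{it},0)$. In steady state,
$$i\hat x_2=\hat x_3+1,\qquad i\hat x_3=\epsilon\hat y-\hat x_2.$$
These equations force $\hat y=-i/\epsilon$ for any controller. In particular $k(i)$ is finite. The motor equation then gives
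$$|\hat x_3|=|k(i)+i\theta_1|/\epsilon^2.$$
For at least one $\theta_1\in\{1,2\}$, the numerator is at least $\frac12$. This proves the lower bound.

For $u=-y$ and a plant in $\mathcal P(\gamma,1)$, take any $f$ and put $f'=(i\omega-A+bb^{\rm T})^*f$. Dissipativity gives $|b^{\rm T}f|^2\le\|f\|\|f'\|$. By (4),
$$\|f\|\le\gamma\|f'\|+2\gamma\sqrt{\|f\|\|f'\|},$$
so $\|f\|\le6\gamma^2\|f'\|$. Thus $A-bb^{\rm T}$ is Hurwitz, with resolvent norm at most $6\gamma^2$ on the imaginary axis. Since $|u|\le\|x\|$, the gain is at most $9\gamma^2$.

**Step 3 (product bound).** Fix a nonzero smooth $\psi$ supported in $(0,1)$, and put $f(t)=\psi(t/L)$. Then $\|\dot f\|_2=O(1/L)\|f\|_2$. Define $x_2=f\sin t$ and $x_3=f\cos t$.

Apply $w=-\epsilon x_3$ to $P_0$ in closed loop. The resulting output satisfies $\|y\|_2\le\Gamma_0\epsilon\|f\|_2$. With the same torque, $(y,x_2,x_3)$ is a closed-loop trajectory of $P_1$ for the disturbance
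$$w=(0,\ \dot f\sin t,\ \dot f\cos t-\epsilon y).$$
Hence $\|f\|_2\le\Gamma_1(\Gamma_0\epsilon^2+O(1/L))\|f\|_2$. Letting $L\to\infty$ proves item 2.

**Step 4 (role of dissipation).** Apply $w=(0,0,(\dot f+\epsilon f)/\sqrt\epsilon)$ to $P_3$ in closed loop. Then $x_3=f/\sqrt\epsilon$ and
$$\|x_2\|_2\le\Gamma(\sqrt\epsilon+O(1/L))\|f\|_2.$$
Put $x_4=f/\epsilon-\sqrt\epsilon\,x_2$. With the same torque, $(x_1,x_4)$ is a closed-loop trajectory of $P_4$ for
$$w=(\epsilon^{3/2}x_2,\ \epsilon^{3/2}x_2+\dot f/\epsilon).$$
As $L\to\infty$, the inequality $\|x_4\|_2\le\Gamma\|w\|_2$ gives
$$1/\epsilon\le\Gamma\epsilon+\sqrt2\,\Gamma^2\epsilon^2.$$
This fails if $\Gamma<\epsilon^{-3/2}/2$, which proves item 3. ∎

## References

[1] A. Glushchenko and K. Lastochkin, "Sensorless adaptive vibration suppression in two-mass systems via joint estimation of controller parameters and system states," arXiv:2303.13054, 2023.

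[2] G. Zhang and J. Furusho, "Speed control of two-inertia system by PI/PID control," *IEEE Trans. Ind. Electron.*, vol. 47, no. 3, pp. 603–609, 2000.

[3] K. Szabat and T. Orlowska-Kowalska, "Vibration suppression in a two-mass drive system using PI speed controller and additional feedbacks – Comparative study," *IEEE Trans. Ind. Electron.*, vol. 54, no. 2, pp. 1193–1206, 2007.

[4] K. Szabat and T. Orlowska-Kowalska, "Application of the Kalman filters to the high-performance drive system with elastic coupling," *IEEE Trans. Ind. Electron.*, vol. 59, no. 11, pp. 4226–4235, 2012.

[5] T. Kobayashi, "Adaptive stabilization of undamped flexible structures," *Control and Cybernetics*, vol. 30, no. 4, 2001.

[6] B. Li, H.-C. Zhou, and G. Weiss, "The linear regulator problem for passive systems with strong stability," arXiv:2607.07337, 2026.

[7] A. Hastir and T. Reis, "Prescribed-performance position tracking for infinite-dimensional passive systems," arXiv:2608.10940, 2026.

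[8] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228, 2022.

[9] S. J. Cusumano and K. Poolla, "Adaptive control of uncertain systems: A new approach," in *Proc. American Control Conf.*, 1988, pp. 355–359.

[10] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

[11] O. Kjellqvist and A. Rantzer, "Output feedback minimax adaptive control," arXiv:2409.04115, 2024.

[12] A. Rantzer, "Minimax optimal adaptive control for systems on cones," arXiv:2511.22758, 2025.

[13] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conf. on Learning Theory*, 2021, pp. 1114–1143.

[15] X. Chen, U. Ghai, E. Hazan, and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

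[16] S. Pigg and M. Bodson, "Adaptive algorithms for the rejection of sinusoidal disturbances acting on unknown plants," *IEEE Trans. Control Syst. Technol.*, vol. 18, no. 4, 2010.

[17] M. Kamaldar and J. B. Hoagg, "Multivariable adaptive harmonic steady-state control for rejection of sinusoidal disturbances acting on an unknown system," in *Proc. American Control Conf.*, 2016, pp. 1631–1636.

[18] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, pp. 443–471, 2004.

[19] L. Miller, "Controllability cost of conservative systems: Resolvent condition and transmutation," *J. Funct. Anal.*, vol. 218, pp. 425–444, 2005.

[20] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, pp. 507–518, 2021.
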